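# Barriers to Algorithmic Thinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoning algorithm calls a language model many times and places earlier solutions in the context of later calls. Bateni et al. modeled this as computation with a probabilistic oracle. They showed that a tree of independent calls is optimal if the oracle responds only to the size of its context and to the presence of a correct solution in it. We ask which oracles can be boosted when this assumption is dropped.

Suppose that an oracle can turn solutions of mean score $t$ into solutions of mean score $v>t$. We prove that either some algorithm reaches $v$ from scratch, or a finite relation among fewer than $v/(v-t)$ coupled executions keeps every algorithm below $t$. The theorem allows graded scores, hidden features, verifiers and adaptive algorithms. For monotone binary oracles it gives an explicit test. If the oracle can more than double the odds of success, then the critical pass@1 is one of $0,\frac12,\frac23,\frac34,\dots$, and it can be read off the transfer function. This classifies the monotone binary oracles with bounded context that can be boosted to perfect accuracy. It also shows that reusing solutions can be essential: for one oracle, trees stay below 2% while other algorithms reach 94%.

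## 1 Introduction

Language models solve harder problems when they revise and combine their own attempts. Verification pipelines [HY25] and recursive self-aggregation [Ven25] are two examples. When such a procedure stalls, there are two possible explanations. The procedure may be poorly designed, or the model may lack something that no procedure can supply. A theory of reasoning algorithms should tell these cases apart.

Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri [BCG+25] introduced a framework for this purpose, and asked which properties of a model make aggregation work. In their binary setting, a call whose context holds $a$ correct and $b$ wrong solutions succeeds with probability $F(a,b)$. The pass@1 accuracy is $p=F(0,0)$. They determined the optimal success probability for *decaying models*, in which one correct solution in the context is worth as much as many. There, correlation can only hurt, and their branching algorithm is optimal.

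Their experiments, however, show accuracy rising steadily with the number of correct solutions. Later measurements show that a context of wrong solutions can be worse than no context [Far26]. An oracle that tends to follow its context can be bistable. Branching then improves a good population and destroys a poor one, so it fails on exactly the hard questions. The analysis of [BCG+25] does not say whether another algorithm can succeed on them.

This paper gives a necessary and sufficient condition for the existence of such an algorithm.

### 1.1 Our Results

**A dichotomy for general oracles.** An *amplifier from $t$ to $v$* turns independent solutions of mean score at least $t$ into a solution of mean score at least $v>t$. Theorem 4.3 shows that, for any oracle with an amplifier, exactly one of the following holds.

1. Some algorithm reaches mean score $v$ from scratch.
2. An *invariant*, which is a finite relation among $r<v/(v-t)$ coupled executions, certifies that no algorithm reaches $t$.

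Solutions may have any finite set of hidden and visible attributes, and no monotonicity is assumed. For finitely described oracles the dichotomy is decidable. Without an amplifier, the same question is undecidable.

**The threshold for monotone binary oracles.** Call an integer $r\ge1$ a *barrier*, at level $1-1/r$, if

$$\sum_{i=1}^r F(k-b_i,b_i)\le r-1\qquad\text{whenever } b_1+\dots+b_r=k\ge1. \tag{1}$$

Suppose the best accuracy obtainable from pass@1 equal to $t$ is $H$, and the odds of $H$ are more than twice those of $t$. Theorem 4.7 shows that $H$ can be approached from $p\le H$ **if and only if $[p,H)$ contains no barrier level**. The factor two is optimal.

For example, take any oracle that can lift 60% to more than 75%. If $F(a,b)+F(b,a)\le1$ for every nonempty context, its threshold is exactly $1/2$. If this inequality fails for a single context, by any amount, then every $p>0$ can be boosted to the same final accuracy.

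**Perfect accuracy.** Consider any monotone binary oracle with bounded context, where contexts may repeat a solution. Its success probability can be driven to $1$ if and only if no barrier has level at least $p$ (Theorem 4.8). This statement has no amplifier hypothesis.

**Number of calls.** If the threshold is $0$, then $\Theta(1/p)$ calls are necessary and sufficient. This is the order of the number needed to generate one correct solution at all. At distance $\eta$ above a positive threshold, $\eta^{-O(1)}$ calls suffice (Theorem 5.1).

**The need for reuse.** Section 6 gives a monotone oracle with context size three for which every $p>0$ can be boosted to $0.94$. For small $p$, every tree stays below $0.02$. The genetic and random sampling algorithms of [BCG+25] never exceed $1/2$, whatever their parameters.

### 1.2 Technical Overview

For an upper bound, we run the same algorithm $r$ times and couple the oracle's answers. Condition (1) lets us arrange that every solution is wrong in at least one run. Each run therefore fails with probability at least $1/r$. Invariants generalize this argument.

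The main work is to show that invariants are the only obstructions. We freeze a pool of solutions and ask for one algorithm that works for each of several possible assignments of hidden qualities to the pool. We call these assignments *worlds*. An amplifier yields a Helly property: a set of worlds can be handled as soon as all its subsets of some bounded size $h$ can.

Next we take $h$ worlds that cannot be handled together, and add as many kinds of solutions to the pool as we can while keeping it so. We claim that the added kinds form an invariant. If some call cannot be coupled to stay among them, we repeat that call many times. Any $h$ typical outcomes, one for each world, then contain a new kind of solution, so by maximality they can be handled. The Helly property now handles all typical outcomes at once, which is a contradiction.

### 1.3 Other Theoretical Work on Boosting

Chen et al. [CPL+24] and Sunkaraneni et al. [SBN+26] prove that tournaments amplify a weak generator when a comparator is better than chance. The latter also show by example that generating good candidates need not make them identifiable. These works give sufficient conditions and particular obstructions. We do not know of an earlier necessary and sufficient condition for general oracles.

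Amplification by noisy gates goes back to von Neumann [vN56], whose multiplexing we use in Section 5. The closest general result is due to Shutty, Wootters and Hayden [SWH20]. They show that mixtures of noisy Boolean circuits compute all functions reliably exactly when they contain an amplifier and a noisy negation. Our oracles need not support general computation.

Several of our ideas have deterministic ancestors. The duality between operations and preserved relations is due to Geiger [Gei68], among others. Lemma 3.2 adapts the interpolation argument of Baker and Pixley [BP75]. For noiseless Boolean gates, the levels $1-1/r$ correspond to infinite chains in Post's lattice [Pos41], which also underlie the threshold circuits of [CDI+13, KP20]. Closure of a relation under couplings is familiar from probabilistic bisimulation, which Larsen and Skou [LS91] characterized by repeated tests. Our contribution is the completeness of such relations for noisy oracles with hidden scores, together with its consequences.

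## 2 Preliminaries

**Questions and solutions.** We fix a finite set $Q$ of questions and a finite set $T$ of solution *types*. Each type has a *label*, which is all that an algorithm sees of it. On question $q$, a type $x$ has score $\operatorname{score}_q(x)\in[0,1]$. Types may record partial progress or the approach taken. Labels may record a final answer or a verifier's verdict.

Let $\Delta$ be the set of distributions on $T$, with the total variation distance. The score of a distribution is its mean score. We write $[r]=\{1,\dots,r\}$.

**Reasoning oracle.** An oracle has a possibly infinite set of *prompts*. A prompt $\pi$ has an arity $k\ge0$ and, for each question, a transfer function $\mathcal F_\pi^q:T^k\to\Delta$. A call on a context with types $x_1,\dots,x_k$ returns a new solution. Conditionally on the past, its type has law $\mathcal F^q_\pi(x_1,\dots,x_k)$. At least one prompt has arity zero.

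**Reasoning algorithm.** An algorithm with $m$ inputs starts with a pool of $m$ solutions and makes a bounded number of calls. Each call uses a prompt and a context of distinct members of the pool, and its result joins the pool. Finally the algorithm returns one of the solutions that it generated. Its choices may depend on private coins and on the labels it has seen. It knows the transfer functions, but is not told $q$. Thus $Q$ can also express uncertainty about the oracle.

The model of [BCG+25], with a finite set of scores, is the case of one question, one label and one prompt for each context size. In that case, fixing the coins in the best way gives a fixed DAG of calls.

We say that *repeats are allowed* if there is a unary prompt that copies its input. This amounts to letting a solution occur several times in a context, as it may in the genetic and random sampling algorithms of [BCG+25]. Our results hold with or without repeats unless we say otherwise.

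**Amplifiers.** For each $q$, let $U_q\subseteq D_q\subseteq\Delta$, with $U_q$ convex. On question $q$, we call the laws in $U_q$ *good* and those in $D_q$ *promising*.

**Definition 2.1 (Amplifier).** Let $R\ge2$ be an integer. An algorithm $B$ with $M$ inputs is an *$R$-amplifier* if the following hold on every question.

1. If the inputs are i.i.d. with a promising law, then the output law of $B$ is good.
2. If $\mu$ is good, $\nu\in\Delta$ and $0\le\delta\le1/R$, then $(1-\delta)\mu+\delta\nu$ is promising.

For $0<t<v\le1$, an *amplifier from $t$ to $v$* is the case where good means score at least $v$ and promising means score at least $t$. Condition 2 is then automatic for $R=\lceil v/(v-t)\rceil$.

For a single question, every attracting fixed point of the branching algorithm also gives an amplifier. Suppose that branching converges uniformly to $\mu^*$ on the ball of radius $2/R$ around $\mu^*$. Take this ball as $D$, take a concentric ball of positive radius at most $1/R$ as $U$, and let $B$ be a deep enough tree.

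**Invariants.** We call an element of $T^r$ a *column*. A *coupling on* $I\subseteq T^r$ of laws $\mu_1,\dots,\mu_r$ is a distribution supported on $I$ with these marginals.

**Definition 2.2 (Invariant).** An *invariant of order $r$* consists of questions $q_1,\dots,q_r$, not necessarily distinct, and a set $I\subseteq T^r$ with two properties.

1. Within each column of $I$, all entries have the same label.
2. For every prompt $\pi$ of arity $k\ge0$ and all $c^1,\dots,c^k\in I$, the laws $\mathcal F_\pi^{q_i}(c^1_i,\dots,c^k_i)$, $i\in[r]$, have a coupling on $I$.

Its *value* is $\operatorname{val}(I)=\max_\rho\min_i\operatorname{score}_{q_i}(\rho_i)$. Here $\rho$ ranges over distributions on $I$, and $\rho_i$ is the $i$th marginal.

The prompt of arity zero forces $I$ to be nonempty. The $i$th marginal is always judged on question $q_i$. Allowing repeats does not change the invariants.

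**Monotone binary model.** Here there is one question and one label, and $T=\{0,1\}$, where $1$ means correct. There is one prompt for each permitted context size. The empty context succeeds with probability $p$. A nonempty context with $a$ correct and $b$ wrong solutions succeeds with probability $F(a,b)$. We assume the weak monotonicity of [BCG+25], namely $F(a+1,b)\ge F(a,b+1)$.

With $F$ fixed, $V(p)$ denotes the supremum of the success probability over algorithms without inputs. Barriers are defined by (1), where $k\ge 1$ ranges over the permitted sizes and the $b_i$ are nonnegative integers. Thus $1$ is a barrier when all $F(0,k)$ vanish, and $2$ is a barrier when $F(a,b)+F(b,a)\le1$ throughout.

## 3 Reasoning Algorithms

In this section we fix an $R$-amplifier $B$ with $M$ inputs and use it to combine algorithms.

A *world* is a pair $w=(q,x)\in Q\times T^m$, giving the question and the types of the inputs. We write $A(w)$ for the output law of algorithm $A$ in world $w$. An *instance* is a set $W$ of worlds with a common $m$. It is *solvable* if there is a single algorithm $A$ such that $A(w)$ is good for every $w\in W$. It is *critical* if it is unsolvable and all its proper subsets are solvable. The empty instance is solvable.

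**Observation 3.1.** If $A(w)$ is promising for every $w\in W$, then $W$ is solvable.

*Proof.* Run $A$ independently $M$ times on the same inputs and pass the results to $B$. In a fixed world, these results are distinct solutions with i.i.d. promising types. ∎

**Leave-one-out algorithm.** Suppose that for each $w\in W$ we have an algorithm $A_w$ that solves $W\setminus\{w\}$.

> **Algorithm 1:** LeaveOneOut$(W,(A_w)_{w\in W})$
>
> 1. For $j=1,\dots,M$, draw $w\in W$ uniformly and run $A_w$ on the inputs to obtain $s_j$.
> 2. Return $B(s_1,\dots,s_M)$.

All $M$ runs use the same inputs. This reuse is what separates the algorithm from branching.

**Lemma 3.2.** Every critical instance has at most $R-1$ worlds.

*Proof.* Suppose $W$ is critical and $|W|\ge R$. In any world of $W$, a round of step 1 selects an algorithm with a good output law, except with probability at most $1/R$. Good laws form a convex set, so the law of $s_j$ is promising. Hence Algorithm 1 solves $W$, a contradiction. ∎

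If some instance is unsolvable, we define the *Helly number* $h$ as the largest size of a critical instance, over all numbers of inputs. Then $1\le h\le R-1$. Every unsolvable instance contains a critical one, which gives the following.

**Corollary 3.3.** An instance is solvable if all its subsets of size at most $h$ are solvable.

## 4 Optimal Success Probability

### 4.1 Upper bounds from invariants

**Lemma 4.1.** Let $(q_1,\dots,q_r,I)$ be an invariant and let $A$ be an algorithm without inputs. Then $A(q_1),\dots,A(q_r)$ have a coupling on $I$. In particular, $A$ has expected score at most $\operatorname{val}(I)$ on some question.

*Proof.* Run $A$ on $q_1,\dots,q_r$ with the same coins. We maintain that, at each position of the pool, the $r$ types form a column of $I$. The runs have then seen the same labels, so they choose the same next call. Draw its $r$ results from the coupling in Definition 2.2. Each run, taken alone, has the correct law, and all runs return the same position. ∎

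### 4.2 Completeness of invariants

**Proposition 4.2.** Suppose that the oracle has an $R$-amplifier and that some instance is unsolvable. Let $h$ be the Helly number. Then there is an invariant $I$ of order $h$ such that:

- (a) no distribution on $I$ has all its marginals promising;
- (b) for each $i\in[h]$, some distribution on $I$ has all its marginals good, except possibly the $i$th.

*Proof.* Fix a critical instance $W=\{w_1,\dots,w_h\}$, and let $q_i$ be the question of $w_i$. Let $A_i$ solve $W\setminus\{w_i\}$.

To *append* a column $c\in T^h$ means to add one input whose type in world $i$ is $c_i$. For $I\subseteq T^h$, let $W[I,\ell]$ be obtained from $W$ by appending $\ell$ copies of every column of $I$. Call $I$ *harmless* if $W[I,\ell]$ is unsolvable for every $\ell$. The empty set is harmless. Let $I$ be a harmless set that is maximal under inclusion.

Extra inputs can be ignored, and $T^h$ is finite. Hence there is an $\ell_0\ge1$ such that

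$$W[I\cup\{c\},\ell_0]\text{ is solvable for every }c\notin I. \tag{2}$$

*Step 1: each input of $W[I,\ell]$ has the same label in all worlds.* Otherwise, reading that label always rules out some world $i$. Running the corresponding $A_i$ then solves $W[I,\ell]$, which is impossible.

*Step 2: property (a).* Suppose a distribution $\rho$ on $I$ has all its marginals promising. On $W[I,M]$, use private coins to draw $c^1,\dots,c^M$ independently from $\rho$. Give $B$ the $j$th appended copy of $c^j$ as its $j$th input. In world $i$ these inputs are i.i.d. with law $\rho_i$. This solves $W[I,M]$, which is impossible.

*Step 3: for every $\ell$ and every call on inputs of $W[I,\ell]$, the output laws $\mu_1,\dots,\mu_h$ in the $h$ worlds have a coupling on $I$.*

Suppose not. We may increase $\ell$ so that $\ell\ge\ell_0$. By compactness, there is a $\delta>0$ with the following property:

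$$\text{a distribution on $T^h$ whose $i$th marginal is within $\delta$ of $\mu_i$ for all $i$ has mass at least $\delta$ outside $I$.} \tag{3}$$

Indeed, counterexamples with $\delta\to0$ would have a limit point, and this would be a coupling on $I$.

Let $Y_i\subseteq T^N$ be the set of strings whose empirical law is within $\delta$ of $\mu_i$. Choose $N$ so large that $\delta N\ge\ell_0|T|^h$ and $\mu_i^{\otimes N}(Y_i)\ge1-1/R$ for every $i$. Write $z_i$ for the $i$th world of $W[I,\ell]$, and form an instance with $N$ further inputs:

$$W'=\{(z_i,y): i\in[h],\ y\in Y_i\}.$$

We claim that every $S\subseteq W'$ with $|S|\le h$ is solvable. If some index $i$ does not occur in $S$, then $A_i$ solves $S$. Otherwise $S=\{(z_i,y^i):i\in[h]\}$. Consider the $N$ columns $(y^1_j,\dots,y^h_j)$, for $j\in[N]$. Their empirical law satisfies the hypothesis of (3). So at least $\delta N$ of them lie outside $I$, and some column $c\notin I$ occurs at least $\ell_0$ times. After deleting and reordering inputs, $S$ becomes $W[I\cup\{c\},\ell_0]$. It is therefore solvable by (2).

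By Corollary 3.3, a single algorithm $A'$ solves $W'$. Now, on $W[I,\ell]$, make the given call $N$ times and run $A'$ on the resulting pool. In world $i$, the $N$ new types form a string in $Y_i$ with probability at least $1-1/R$. Conditionally on that event, the output law is good, by convexity. The unconditional law is thus promising. Observation 3.1 makes $W[I,\ell]$ solvable, which is impossible. This proves Step 3.

*Step 4: conclusion.* Any $k$ columns of $I$, equal or not, occur at distinct input positions of $W[I,k]$. Steps 1 and 3 therefore show that $I$ is an invariant.

For (b), run $A_i$ in all $h$ worlds of $W$ with the same coins. Inductively, the pool consists of the inputs of $W$ and finitely many columns of $I$, so it is part of the input of some $W[I,\ell]$. By Step 1 the runs choose the same next call. By Step 3 its results can be coupled on $I$. The returned solution is a generated one, so its column lies in $I$. Its law is good in every world other than $w_i$. ∎

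**Theorem 4.3 (Dichotomy).** If an oracle has an $R$-amplifier, then exactly one of the following holds.

1. Some algorithm without inputs has a good output law on every question.
2. There is an invariant of order at most $R-1$ on which no distribution has all its marginals promising.

In particular, suppose there is an amplifier from $t$ to $v$. Then either some algorithm has expected score at least $v$ on every question, or there is an invariant of order less than $v/(v-t)$ and value less than $t$.

*Proof.* Good laws are promising, so Lemma 4.1 shows that the two statements cannot both hold. If the first fails, then the instance consisting of all questions and no inputs is unsolvable. Lemma 3.2 and Proposition 4.2 then give the second. ∎

**Decidability.** Suppose that there are finitely many prompts, that all data are rational, and that an amplifier from $t$ to $v$ exists. There are then finitely many candidate invariants. Checking a candidate and computing its value are linear programs, so we can decide which alternative holds.

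The amplifier cannot be omitted. For fixed $0<\epsilon<1/2$, it is undecidable whether a probabilistic finite automaton accepts some word with probability above $1-\epsilon$ or accepts every word with probability at most $\epsilon$, given that one of these holds [MHC03]. Such an automaton is an oracle with one label, one prompt for the initial state and one unary prompt for each letter.

### 4.3 Thresholds of monotone binary oracles

We now work in the monotone binary model.

**Lemma 4.4.** The function $V$ is nondecreasing, and $p\le V(p)=V(V(p))$. If $0<t<v<V(t)$, then there is an amplifier from $t$ to $v$ that is valid for every $p$.

*Proof.* It suffices to consider deterministic algorithms. Drive each call by an independent uniform variable. By monotonicity, the success probability $f_A(p)$ of an algorithm $A$ is a nondecreasing polynomial. A single call gives $V(p)\ge p$.

Replacing each empty-context call of $A$ by an independent run of $A'$ shows that $V(p)\ge f_A(f_{A'}(p))$. Taking suprema, and using the continuity of $f_A$, gives $V(p)\ge V(V(p))$.

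Finally, choose $A$ with $f_A(t)\ge v$. Since $v>t$, its output is not an empty-context call. Replacing its empty-context calls by inputs gives the amplifier. ∎

**Lemma 4.5.** If $r$ is a barrier and $p\le1-1/r$, then $V(p)\le1-1/r$.

*Proof.* We show that $I=\{0,1\}^r\setminus\{\mathbf 1\}$ is an invariant. Its value is $1-1/r$, so Lemma 4.1 then applies.

Given $k\ge1$ columns of $I$, assign each to a coordinate in which it is zero. Let $b_i$ be the number assigned to $i$. By monotonicity, the call fails in coordinate $i$ with probability $g_i\ge1-F(k-b_i,b_i)$. Thus $\sum_i g_i\ge1$ by (1). The same inequality holds for the empty context, since $r(1-p)\ge1$.

Lay arcs of lengths $g_1,\dots,g_r$ end to end around a circle of length one. Choose a uniform point, and let coordinate $i$ fail when the point lies in arc $i$. The arcs cover the circle, so this is a coupling on $I$. ∎

**Lemma 4.6.** Suppose there is an amplifier from $t$ to $v$ with $v\ge2t/(1+t)$, and some instance is unsolvable. Then the Helly number $h$ is a barrier, and $p\le1-1/h<t$.

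*Proof.* Lemma 3.2 gives $h-1<t/(v-t)$. The hypothesis on $v$ says that $t(1-v)\le v-t$. Hence $(h-1)(1-v)<1$.

Take $I$ from Proposition 4.2. By (a), $\mathbf 1\notin I$. By (b) and a union bound, for each $i$ some column of $I$ equals $1$ in every coordinate other than $i$. Therefore $I$ contains $\mathbf 1-e_i$, the column whose only zero is at $i$.

Consider a context that contains $\mathbf 1-e_i$ exactly $b_i$ times, where $\sum_i b_i=k$. The call succeeds in coordinate $i$ with probability $F(k-b_i,b_i)$. These results have a coupling on $I$, where at most $h-1$ coordinates are correct. Taking expectations proves (1) for $r=h$. The empty context similarly gives $hp\le h-1$.

The uniform distribution on the columns $\mathbf 1-e_i$ has all marginals equal to $1-1/h$. By (a), this is less than $t$. ∎

The condition $v\ge 2t/(1+t)$ says that the odds $v/(1-v)$ are at least twice the odds $t/(1-t)$.

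**Theorem 4.7 (Thresholds).** Consider a monotone binary oracle, and suppose that $0<t<H=V(t)$.

1. Either $V=H$ on all of $[0,H]$, or there is a threshold $p_c<t$ such that
$$V(p)\le p_c\ \text{ for } p\le p_c,\qquad V(p)=H\ \text{ for } p_c<p\le H.$$
The threshold is the value of a zero-sum game with a $0/1$ matrix that has at most $H/(H-t)$ rows. In particular it is rational, even if $F$ is not.
2. Suppose also that $H>2t/(1+t)$. Then, for every $p\le H$, we have $V(p)=H$ if and only if no barrier level lies in $[p,H)$. Thus $p_c$ is the highest barrier level below $H$.

*Proof.* By Lemma 4.4, $V(p)\le H$ for $p\le H$. Moreover, $V(p)\ge t$ implies $V(p)=V(V(p))\ge H$. So whenever $V(p)<H$, we have $V(p)<t$.

*Part 1.* Choose $v\in(t,H)$ so close to $H$ that every integer below $v/(v-t)$ is at most $H/(H-t)$. Suppose $V(p)<H$. Lemma 4.4 and Theorem 4.3 give an invariant $I$ of order at most $H/(H-t)$ whose value $s$ satisfies $p\le V(p)\le s<t$. By definition, $s$ is the value of a game of the stated kind.

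We claim that $V(s)=s$. Let $I^\downarrow$ consist of the columns that lie coordinatewise below a column of $I$. It also has value $s$. Any distribution on $I$ can have its marginals lowered to prescribed values, within $I^\downarrow$, by independently changing ones to zeros. Together with monotonicity, this shows that $I^\downarrow$ is closed under every call with a nonempty context. It also produces a distribution on $I^\downarrow$ with all marginals equal to $s$. Hence $I^\downarrow$ is an invariant of the oracle with pass@1 equal to $s$, and $V(s)\le s$.

There are finitely many values of such games. Let $p_c$ be the largest of them that lies below $t$ and is fixed by $V$. We have shown that $V(p)<H$ implies $p\le p_c$. Conversely, $p\le p_c$ implies $V(p)\le V(p_c)=p_c$.

*Part 2.* A barrier level in $[p,H)$ gives $V(p)<H$ by Lemma 4.5. Conversely, suppose $V(p)<H$, and choose $v\in[2t/(1+t),H)$. Since $V(p)<t<v$, the instance without inputs is unsolvable. Lemma 4.6 gives a barrier level in $[p,t)$. ∎

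### 4.4 Perfect accuracy

When the target accuracy is $1$, the absence of barriers itself supplies the amplifier.

**Theorem 4.8.** Consider a monotone binary oracle with contexts of size at most $K$, and allow repeats. Then $V(p)=1$ if and only if no barrier has level at least $p$.

*Proof.* Necessity is Lemma 4.5. For sufficiency we may assume $p<1$. Put $G_k(b)=1-F(k-b,b)$. Choose $r>K$ so large that $1-1/r\ge p$, and that $(r-K)G_k(0)\ge1$ whenever $G_k(0)>0$.

Since $r$ is not a barrier, there are $k$ and $b_1+\dots+b_r=k$ with $\lambda:=\sum_iG_k(b_i)<1$. At least $r-K$ of the $b_i$ vanish, so $G_k(0)=0$.

Take one solution for each nonzero $b_i$, and call the oracle with that solution repeated $b_i$ times. If these solutions are independently wrong with probability $y$, then the result is wrong with probability at most $\lambda y+K^2y^2$. Iterating this step in a tree drives every sufficiently small $y$ to zero. So $V(t)=1$ for some $t\in(0,1)$. Now apply Theorem 4.7(2) with $H=1$. ∎

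For instance, suppose that the oracle only selects among the solutions it is given, so that $F(k,0)=1$ and $F(0,k)=0$. Then $1$ is a barrier. If $r+1$ is a barrier then so is $r$, as one sees by taking $b_{r+1}=0$. Hence either no $p$ can be boosted to $1$ from below, or there is a largest barrier $r$ and the threshold is $1-1/r$. Every $r$ occurs: take contexts of size $r+1$, and let a call succeed exactly when at most one entry is wrong.

## 5 Convergence Analysis

The algorithms supplied by Corollary 3.3 may be large. We obtain efficient algorithms by using them only as components of constant size.

We use the following theorem of Kozachinskiy and Podolskii [KP20, Theorems 1 and 3]. Fix $r\ge2$. The function "at least $n+1$ of $rn+1$ bits are one" has circuits of size $n^{O(1)}$ and depth $O(\log^2n)$ that consist only of variables and gates "at least two of $r+1$ bits are one."

**Theorem 5.1.** In the setting of Theorem 4.7(2), allow repeats, and suppose the threshold is $p_c=1-1/r$. Fix a target accuracy $v\in(t,H)$. Constants below may depend on $F$, $t$ and $v$, but not on $p$.

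1. If $r=1$, then for every $p>0$ the target can be reached with $O(1/p)$ calls and depth $O(\log(2/p))$. Every algorithm that reaches it needs at least $v/p$ calls. If contexts have size at most $K$, it needs depth at least $\log_K(v/p)$.
2. If $r\ge2$ and $p=p_c+\eta$ with $\eta>0$, then the target can be reached with $\eta^{-O(1)}$ calls and depth $O(\log^2(2/\eta))$. Every algorithm that reaches it needs $\Omega(\eta^{-2})$ calls.

*Proof.* Choose $v_1\in(v,H)$ with $v_1\ge2t/(1+t)$, and use an amplifier from $t$ to $v_1$. For the oracle with pass@1 equal to zero, Lemma 4.6 shows that the Helly number is a barrier of level below $t$. It is therefore at most $r$. So an instance is solvable, with success probability $v_1$, whenever all its subsets of size at most $r$ are. By monotonicity, the resulting algorithms are valid for every $p$.

*Upper bound for $r=1$.* Consider the instance of all nonzero vectors in $\{0,1\}^m$. Any single world is solved by copying a correct input. Hence there is an algorithm $O_m$ that succeeds with probability at least $v_1$ whenever one of its $m$ inputs is correct.

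Fix $m\ge16/v_1$. Suppose $x\le1/m$ and the inputs are independently correct with probability at least $x$. Then $O_m$ succeeds with probability at least

$$v_1\bigl(1-(1-x)^m\bigr)\ge v_1mx/2\ge8x.$$

Put $x_i=4^ip/2$, and let $L$ be the first index with $x_L>1/m$. For $0\le i\le L$ we build a population of size $N_i=\lceil C2^i/x_i\rceil$, where $C$ is a large constant. Population $0$ consists of empty-context calls. Each member of population $i+1$ is the result of $O_m$ on $m$ independent uniform samples from population $i$.

The members of population $0$ are correct with probability $2x_0$. If population $i<L$ has a correct fraction of at least $x_i$, then the members of population $i+1$ are conditionally independent, and each is correct with probability at least $8x_i=2x_{i+1}$. By the Chernoff bound, the probability that some population $i$ has a correct fraction below $x_i$ is at most $\sum_{i\ge0}e^{-C2^i/4}$.

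Finally, apply $O_{m'}$ to $m'$ samples from population $L$. The success probability is at least

$$v_1\Bigl(1-\sum_{i\ge0}e^{-C2^i/4}-(1-1/m)^{m'}\Bigr).$$

This exceeds $v$ for large constants $C$ and $m'$. The number of calls is $O(\sum_iN_i)=O(1/p)$, and the depth is $O(L+1)$.

*Lower bound for $r=1$.* We may assume that the algorithm is deterministic. Since every $F(0,k)$ vanishes, the output can be correct only if one of its empty-context ancestors is. So it has at least $v/p$ such ancestors. At depth $d$ it has at most $K^d$.

*Upper bound for $r\ge2$.* Make $rn+1$ empty-context calls, where $n=\lceil C/\eta^2\rceil$. By Chebyshev's inequality, at most $n$ of them are wrong, except with probability at most $1/C$.

Apply the circuit of [KP20] to the indicators of being wrong, and call a wire *sound* if it carries zero. A gate is sound exactly when at least $r$ of its $r+1$ inputs are. If at most $n$ of the calls are wrong, then the output is sound.

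We simulate this circuit with populations, following von Neumann. Consider the instance whose inputs form $r+1$ blocks of $m$ solutions, and whose worlds are those in which at least $r$ blocks have a correct fraction of at least $t$. Any $r$ worlds share such a block. A copy of a uniform member of that block is promising in all of them, so they can be solved by Observation 3.1. Hence one algorithm $G$ solves the whole instance.

Fix $v_2\in(v,v_1)$ and $\delta>0$ with $(1-\delta)v_1>v_2$. Choose $m$ so that $m$ samples from a population with correct fraction at least $v_2$ have correct fraction at least $t$, except with probability $\delta/r$.

Each variable of the circuit is represented by its single solution. Each gate is represented by $J$ results of $G$, each computed on fresh blocks sampled from the populations of the gate's inputs. Suppose at least $r$ of those populations have correct fraction at least $v_2$. Then the $J$ results are conditionally independent, and each is correct with probability at least $(1-\delta)v_1$. So their correct fraction is at least $v_2$, except with probability $e^{-\Omega(J)}$.

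Take $J=O(\log n)$ large enough. By a union bound, every sound wire has correct fraction at least $v_2$, except with probability $1/C$. Return a copy of a uniform member of the output population. It is correct with probability at least $v_2(1-2/C)$, which exceeds $v$ for large $C$. The bounds on calls and depth follow from those for the circuit.

*Lower bound for $r\ge2$.* Suppose a deterministic algorithm with $n$ calls reaches $v$ at pass@1 equal to $p$. At pass@1 equal to $p_c$, it succeeds with probability at most $p_c$. The two executions differ only in their empty-context calls, so their relative entropy is at most $n\eta^2/(p_c(1-p_c))$. By Pinsker's inequality, this quantity is at least $2(v-p_c)^2$. ∎

## 6 Majority, Proportional and Short-Answer Models

### 6.1 Noisy majority

Let three be the only permitted nonempty context size, and set

$$F(0,3)=0,\qquad F(1,2)=0.051,\qquad F(2,1)=F(3,0)=0.95.$$

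A *tree* is an algorithm that passes each solution to at most one call. We let it repeat the solution within that call's context.

**Proposition 6.1.** This oracle has the following properties.

1. $V(p)>0.94$ for every $p>0$. With repeats, $O(1/p)$ calls reach $0.94$.
2. For $p\le1/51$, every tree succeeds with probability at most $1/51$.
3. For $p\le1/2$, the genetic and random sampling algorithms of [BCG+25] succeed with probability at most $1/2$, for all population sizes and running times.

*Proof.* On three independent solutions of accuracy $x$, a call succeeds with probability

$$\varphi(x)=x\,(0.153+2.544x-1.747x^2).$$

The second factor is concave, and exceeds $1$ at both $0.6$ and $0.94$. For $H=V(0.6)$, Lemma 4.4 gives $\varphi(H)\le V(H)=H$. Therefore $H>0.94$, and Theorem 4.7(2) applies with $t=0.6$. The only possible barrier levels below $t$ are $0$ and $1/2$. Now $1$ is a barrier, while $2$ is not, since $F(1,2)+F(2,1)=1.001$. So $p_c=0$, and Theorem 5.1 completes the first claim.

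In a tree, distinct solutions in a context are independent. Suppose each has accuracy at most $x=1/51$. A context with three, two or one distinct solutions succeeds with probability at most

$$\varphi(x),\qquad x(1.001-0.051x),\qquad 0.95x,$$

respectively. Each of these is at most $x$, so the second claim follows by induction.

The genetic and random sampling algorithms draw each nonempty context uniformly, with replacement, from a prescribed set of earlier positions. Couple two runs so that no position is correct in both. This is possible for empty-context calls because $p\le1/2$. For any other call, the correct fractions $x,x'$ of the prescribed set satisfy $x+x'\le1$. Hence

$$\varphi(x)+\varphi(x')\le\varphi(x)+\varphi(1-x)=0.95+0.153\,x(1-x)<1,$$

and the coupling can be continued. The two runs have the same law and never both succeed. ∎

If $0.051$ is replaced by $0.05$, then $2$ becomes a barrier, and no algorithm exceeds $1/2$ from $p\le1/2$.

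### 6.2 Proportional models

Now permit all context sizes, and let $F(a,b)=\psi(a/(a+b))$ for a nondecreasing function $\psi$. For many S-shaped response curves, the final accuracy can be determined as well as the threshold.

**Proposition 6.2.** Let $\psi$ be continuous, let $0<t<1$, and let $2t/(1+t)<H\le 1$. Suppose that $\psi(x)>x$ on $[t,H)$, and that $\psi(x)\le H+\sigma(x-H)$ on $[0,1]$ for some $\sigma\ge0$. Then, for $p\le H$, we have $V(p)=H$ if and only if no barrier level lies in $[p,H)$.

*Proof.* A single call on many independent solutions shows that $V(x)\ge\psi(x)$. Since $V(V(t))=V(t)$, it follows that $V(t)\ge H$. Conversely, if every solution in a context has accuracy at most $H$, then the linear bound on $\psi$ shows that the result does too. So $V(t)=H$, and Theorem 4.7 applies. ∎

A discontinuous curve shows that the factor two in Theorem 4.7 is optimal. Let $\psi(x)=1/2$ for $x>1/3$, and $\psi(x)=0$ otherwise. Then $V(t)=1/2$ for $1/3<t\le1/2$.

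At $p=1/3$, the columns of $\{0,1\}^3$ with at most one correct entry form an invariant. Indeed, in a context of such columns, at most two coordinates have a correct fraction above $1/3$. The three success probabilities thus sum to at most one, and can be realized by disjoint events. So the threshold is $1/3$, which is not of the form $1-1/r$. As $t$ decreases to $1/3$, the ratio of the odds of $V(t)$ to those of $t$ increases to $2$.

### 6.3 Short answers

Suppose that every label displays a final answer, that each question has one right answer, and that a solution scores $1$ if it displays that answer and $0$ otherwise. Allow repeats. The hidden types, the other visible information and the prompts are arbitrary.

**Corollary 6.3.** The optimal worst-case success probability over $Q$ is either $1$ or at most $1/2$. It is $1$ if and only if every invariant of order one or two contains a column whose entries are all correct.

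*Proof.* An invariant of order at most two with no such column has value at most $1/2$, and Lemma 4.1 applies. Otherwise all invariants of order at most two have value $1$. Majority voting is an amplifier from $0.6$ to any $v\in[0.9,1)$, and $v/(v-0.6)\le3$. By Theorem 4.3, every such $v$ is reached. ∎

## 7 Conclusion

Once an oracle can improve moderately good solutions, the only obstruction to reaching them from scratch is a coupling of a bounded number of executions. For monotone binary oracles that more than double the odds, these obstructions are the inequalities (1). The failure of branching, or of a genetic algorithm, is therefore not in itself evidence that a model lacks the required ability.

**Future work.** Theorem 4.7 locates the threshold for reaching $H=V(t)$. We compute $H$ itself in Theorem 4.8 and Proposition 6.2, but not for every oracle. It remains open whether $V(p)$ is computable for all monotone binary oracles with rational data and bounded context. The exact power of $1/\eta$ in Theorem 5.1 is also open.

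**Limitations.** The constants produced by the leave-one-out construction can be very large. The algorithms depend on the transfer function, or on a finite list of candidates for it. As in [BCG+25], calls are conditionally independent given their contexts. A persistent bias of a real model must therefore be represented in the types or in the question before the results apply.

## References

- [BCG+25] M. Bateni, V. Cohen-Addad, Y. Gu, S. Lattanzi, S. Meierhans, C. Mohri. Algorithmic thinking theory. arXiv:2512.04923, 2025.
- [BP75] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
- [CDI+13] G. Cohen, I. Damgård, Y. Ishai, J. Kölker, P. B. Miltersen, R. Raz, R. Rothblum. Efficient multiparty protocols via log-depth threshold formulae. *CRYPTO*, 2013.
- [CPL+24] Y. Chen, X. Pan, Y. Li, B. Ding, J. Zhou. A simple and provable scaling law for the test-time compute of large language models. arXiv:2411.19477, 2024.
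- [Far26] G. Farmanfarmaian. Selection, recombination, or a fresh solve? A candidate-free control for single-pass test-time aggregation. arXiv:2608.18379, 2026.
- [Gei68] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27, 1968.
- [HY25] Y. Huang, L. F. Yang. Winning gold at IMO 2025 with a model-agnostic verification-and-refinement pipeline. arXiv:2507.15855, 2025.
- [KP20] A. Kozachinskiy, V. Podolskii. Multiparty Karchmer–Wigderson games and threshold circuits. arXiv:2002.07444, 2020.
- [LS91] K. Larsen, A. Skou. Bisimulation through probabilistic testing. *Information and Computation* 94, 1991.
- [MHC03] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
- [Pos41] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.
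- [SBN+26] V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio, T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026.
- [SWH20] N. Shutty, M. Wootters, P. Hayden. Tight limits on nonlocality from nontrivial communication complexity; a.k.a. reliable computation with asymmetric gate noise. *FOCS*, 2020. arXiv:1809.09748.
- [Ven25] S. Venkatraman et al. Recursive self-aggregation unlocks deep thinking in large language models. arXiv:2509.26626, 2025.
- [vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.
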